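\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}

\title{Coarse-grained modeling of stationary transport: the $p$-variation and Fick's law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the stationary current through a slab of width $L$ is determined by the equilibrium displacement $X_t$ of one particle. We identify the current with a supremum over partitions of the path. For every stationary dynamics whose speed has all moments, we deduce that the conductivity has growth exponent $2-p$, where $p$ is the order of the moment of $X_t$ that grows linearly in time. Two competing formulas from the physics literature turn out to be the ends of the range of possible exponents. We then consider the diffusive case. Fick's law holds with the homogenized coefficient exactly when the supremum over partitions estimates that coefficient consistently in $L_1$. It follows from the invariance principle and a bound on $\E\,\Theta(|X_t|/\sqrt t)$ if and only if $\int^\infty\Theta^{-1/2}<\infty$. In particular, the Fick and Green--Kubo coefficients can both exist and be different.
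\end{abstract}

\bigskip
{\bf AMS subject classifications:} 60G17, 60F17, 82C70, 62M09.

\section{Introduction}

A coarse-grained diffusion is usually fitted to the equilibrium fluctuations of a multiscale system and then used to predict something else. Its most basic prediction is Fick's law: if the displacement $X$ of a particle is modeled by $\sigma W$, a unit difference of density across a slab of width $L$ should drive a stationary current $j(L)\sim\sigma^2/(2L)$. Whether the coefficient measured in equilibrium really governs the steady state is an old question (see \cite{LS,BLR}), and it has been treated model by model \cite{BNPP,CPSV,DN}. When the diffusion is anomalous, even the exponent has been disputed. If $\E X_t^2\approx t^\beta$ and $Lj(L)\approx L^\alpha$, then \cite{LW} predicts $\alpha=2-2/\beta$, while \cite{DKU} predicts $\alpha=\beta-1$.

Our starting point is a proposal of Papavasiliou \cite{Pap}. She suggested computing the diffusion coefficient of a multiscale path as a supremum over all partitions, and asked for which $p$ such a path behaves like one of finite total $p$-variation. We show that both of these are questions about stationary transport. If each increment $x$ is weighted by $(|x|-L)_+$, the supremum over partitions per unit time is exactly $2j(L)$. This needs no Markov property, mixing or ergodicity.

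We obtain two main results. The first is a general formula for the conduction exponent,
\[
\alpha=2-p_*,\qquad\text{where}\quad \E|X_t|^{p_*}\approx t .
\]
The same $p_*$ is the index above which the expected $p$-th power of the total $p$-variation grows faster than linearly. It follows that $\alpha$ always lies between $\beta-1$ and $2-2/\beta$, and we show that every value in between occurs. In particular, $\alpha=0$ if and only if $\beta=1$.

The second result concerns the constant in the diffusive case. We find the exact moment condition under which the invariance principle implies Fick's law. A bound on the moment $x^2\log^{2+\delta}x$ of $|X_t|/\sqrt t$ is enough, and a bound on the moment $x^2\log^2x$ is not. The counterexample is a multiscale diffusion with smooth coefficients on a torus.

The results apply to independent particles in a stationary medium, such as a billiard channel, and to self-diffusion in an interacting fluid. They do not cover the collective transport of energy in anharmonic chains. They relate the current to the displacement, and do not establish diffusivity for any new model.

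Section \ref{review} defines the current and reviews earlier work. In section \ref{main} we prove the formula for the current, and then the results on the exponent and on the constant. We end by returning to the statistical problem of \cite{Pap}, for which we give a consistent estimator with no tuning parameter.

\section{Stationary transport in multiscale systems: A review}
\label{review}

We first fix the class of processes and define the current. We then recall what is known about suprema over partitions.

\subsection{Limiting equations}

Throughout, $X=(X_t)_{t\in\R}$ is a real c\`adl\`ag process with $X_0=0$ and stationary increments, and $X^\epsilon_t=\epsilon X_{t/\epsilon^2}$. The basic example is $X_t=\int_0^tf(Y_s)ds$ with $Y$ stationary. If $Y$ is a diffusion, $X^\epsilon$ is the slow variable of the system
\begin{equation}
\label{system}
dX^\epsilon_t=\frac1\epsilon f(Y^\epsilon_t)dt,\qquad
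dY^\epsilon_t=\frac1{\epsilon^2}b(Y^\epsilon_t)dt+\frac1\epsilon\varsigma(Y^\epsilon_t)dW_t .
\end{equation}
The Ornstein--Uhlenbeck model of \cite{Pap} has $f(y)=\sigma y$, $b(y)=-y$ and $\varsigma=1$. Another example is one coordinate of the displacement of a tagged particle in a fluid in equilibrium. We use the following two assumptions separately.

\begin{assumption}
\label{speed}
$X$ is not identically zero, and its total variation on $[0,1]$ has moments of all orders.
\end{assumption}

\begin{assumption}[Invariance principle]
\label{IP}
As $\epsilon\to0$, $X^\epsilon\Rightarrow\sigma W$ in Skorokhod space, where $W$ is a standard Brownian motion.
\end{assumption}

Assumption \ref{speed} holds whenever the velocity is bounded or Maxwellian. The Green--Kubo formula, in its Ces\`aro form, is the statement
\begin{equation}
\label{GK}
\lim_{t\to\infty}t^{-1}\E X_t^2=\sigma^2 .
\end{equation}

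\subsection{The current through a slab}

We describe the steady state by coloring, as in Lebowitz and Spohn \cite{LS}. Given a slab $[a,a+L]$, consider the half-lines $(-\infty,a)$ and $(a+L,\infty)$. The particle is black at time $t$ if the one it visited last is the left one, and white if it is the right one. It has no color if it has visited neither. Let $m_a(T)$ be the number of changes between black and white during $[0,T]$. We set
\begin{equation}
\label{defj}
j(L)=j_X(L):=\frac12\,\E\int_\R m_a(1)\,da .
\end{equation}
Integrating over $a$ is the same as fixing the slab and summing over the particles of a homogeneous system of unit density. The two kinds of change alternate, and the difference of their numbers, integrated over $a$, is $X_T+{\mathcal O}(L)$. So if $\E X_1=0$, each kind has rate $j(L)$, and $j(L)$ is the stationary current of black particles.

For independent particles, the black ones form the steady state between a reservoir on the left and a vacuum on the right. Then $j(L)$ is the incoming flux times the transmission probability, averaged over the position of the slab. In a billiard channel the same probability governs the heat current, since the trajectories do not depend on the speed.

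Under Assumption \ref{IP}, we say that \emph{Fick's law holds} if
\begin{equation}
\label{fick}
\lim_{L\to\infty}2Lj(L)=\sigma^2 .
\end{equation}
In \cite{LS}, the diffusion equation and Fick's relation are derived on the macroscopic scale from the invariance principle, for certain classes of non-equilibrium states. Steady states have been analyzed, using the structure of each model, for the Knudsen gas in a random tube \cite{CPSV}, the periodic Lorentz gas with finite horizon \cite{DN} and the random Lorentz gas at low density \cite{BNPP}.

To describe anomalous transport, we set
\[
\alpha=\limsup_{L\to\infty}\frac{\log(Lj(L))}{\log L},\qquad
\zeta(q)=\limsup_{t\to\infty}\frac{\log\E|X_t|^q}{\log t},\qquad\beta=\zeta(2).
\]
The relation $\alpha=2-2/\beta$ comes from a heuristic argument on first passage times \cite{LW}. The relation $\alpha=\beta-1$ comes from computations for L\'evy walks \cite{DKU,DSD}. The function $\zeta$ is often non-linear \cite{CMMV}.

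\subsection{Suprema over partitions}

For a path $x$, $p\ge1$ and $L\ge0$, the total $p$-variation and the truncated variation on $[0,T]$ are
\[
D_p(x)_T=\Big(\sup_{\mathcal D}\sum_\ell|x_{t_{\ell+1}}-x_{t_\ell}|^p\Big)^{1/p},\qquad
V_L(x)_T=\sup_{\mathcal D}\sum_\ell\big(|x_{t_{\ell+1}}-x_{t_\ell}|-L\big)_+ ,
\]
where $\mathcal D=\{t_\ell\}$ ranges over the finite partitions of $[0,T]$. By superadditivity,
\[
c_p:=\lim_{T\to\infty}T^{-1}\E D_p(X)_T^p=\sup_{T>0}T^{-1}\E D_p(X)_T^p\in[0,\infty].
\]

The estimators of \cite{Pap} are multiples of $D_p^p$. Their purpose is to avoid the subsampling of \cite{PS}, which requires knowledge of $\epsilon$; see also \cite{MP}. The computation of $c_p$ in \cite{Pap} assumes that refining a partition increases the sum. This fails for $p>1$, and in fact $c_2=\infty$ for the Ornstein--Uhlenbeck model. To see this, write $X=\sigma(W-Y+Y_0)$ and restrict to the times $0,\dots,n$. Almost surely, the squared $2$-variation of $Y$ is then ${\mathcal O}(n)$, while that of $W$ is asymptotic to $2n\log\log n$ by \cite{LL}.

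The truncated variation was introduced by \L ochowski, who expressed it through crossing numbers in \cite{Loc}. For a continuous semimartingale, $LV_L$ tends to the quadratic variation as $L\to0$ \cite{LM}. We need the opposite limit, for processes with no martingale structure.

\section{The variation of the path and the current}
\label{main}

\subsection{The current as a supremum over partitions}

We will often use that $V_0=D_1$, that $V_L(x)=0$ when the oscillation of $x$ is at most $L$, and that
\begin{equation}
\label{sub}
V_{L+L'}(x+y)\le V_L(x)+V_{L'}(y),\qquad
0\le V_L(x)_{[r,t]}-V_L(x)_{[r,s]}-V_L(x)_{[s,t]}\le L
\end{equation}
for $r<s<t$. These follow directly from the definition. For c\`adl\`ag $x$, the function $L\mapsto V_L(x)_T$ is finite and convex on $(0,\infty)$, hence continuous. If $\sup|x-y|\le\delta<L/2$, then $V_{L+2\delta}(x)\le V_L(y)\le V_{L-2\delta}(x)$. So $V_L$ is continuous in the uniform norm.

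\begin{theorem}
\label{identity}
For all $L,T>0$,
\begin{equation}
\label{id}
2Tj(L)-L\le\E V_L(X)_T\le2Tj(L).
\end{equation}
\end{theorem}

We need \L ochowski's formula, and include a proof for completeness. Let $n_a$ be the largest $n$ for which there are times $0\le t_0<\dots<t_n\le T$ with the $x_{t_i}$ lying alternately in $(-\infty,a)$ and $(a+L,\infty)$. Set $n_a=0$ if neither half-line is visited.

\begin{lemma}[\cite{Loc}]
For every c\`adl\`ag path, $V_L(x)_T=\int n_a\,da$.
\end{lemma}

\begin{proof}
By right-continuity, both sides are increasing limits of their values on dyadic partitions. So let $x$ be a finite sequence. An increment of size $d$ crosses the slab for a set of $a$ of measure $(d-L)_+$, which gives $V_L\le\int n_a\,da$.

For the converse we use induction on the length, the case of one step being clear. Deleting terms cannot increase $V_L$. A term lying weakly between its neighbors can be deleted without changing any $n_a$, so we may assume that the steps alternate in sign. If all steps exceed $L$, the two neighbors of an interior term in the slab lie in the same half-line. Then $n_a$ counts the steps that cross the slab, and $\int n_a\,da=\sum(|x_{i+1}-x_i|-L)\le V_L$.

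Otherwise take a shortest step, of size at most $L$. If it is interior, then up to symmetry $x_{i-1}\le x_{i+1}<x_i\le x_{i+2}$. If $x_i>a+L$, then $x_{i+1}>a$ and $x_{i+2}>a+L$. If $x_{i+1}<a$, then $x_i<a+L$ and $x_{i-1}<a$. So deleting $x_i$ and $x_{i+1}$ changes no $n_a$. If the step is the first or the last, the same check shows that the end term can be deleted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{identity}]
The functional $N(T)=\int m_a(T)da$ is additive in time and depends only on the increments of $X$. So $\E N(T)=2Tj(L)$. Also $n_a\le m_a(T)\le n_a+{\bf 1}_{\{a\le0\le a+L\}}$. The lemma gives $V_L(X)_T\le N(T)\le V_L(X)_T+L$.
\end{proof}

Thus $2j(L)=\lim_T\E V_L(X)_T/T$. If $(X,X')$ has stationary increments, it follows that
\begin{equation}
\label{jsub}
j_{X+X'}(L+L')\le j_X(L)+j_{X'}(L'),\qquad j_{X^\epsilon}(L)=\epsilon^{-1}j_X(L/\epsilon).
\end{equation}
For $X=\sigma W$, fix $a\in[0,L)$ and consider all the slabs between consecutive points of $a+L{\mathbb Z}$. A color changes whenever the path reaches a point of this grid other than the last one visited. These times have mean spacing $L^2/\sigma^2$. Integrating over $a$ and applying the ergodic theorem to $N$, we get
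\begin{equation}
\label{BM}
2j_{\sigma W}(L)=\sigma^2/L,\qquad T^{-1}V_L(\sigma W)_T\to\sigma^2/L\ \text{ in }L_1\text{ as }T\to\infty .
\end{equation}

\subsection{The conduction exponent}

\begin{theorem}
\label{exponent}
Under Assumption \ref{speed}, the three numbers
\[
\sup\{p\ge1:\E|X_t|^p={\mathcal O}(t)\},\quad
\sup\{p\ge1:c_p<\infty\},\quad
\sup\{p\ge1:j(L)={\mathcal O}(L^{1-p})\}
\]
have a common value $p_*\in[1,\infty]$, the bounds being as $t,L\to\infty$. In particular,
\[
\alpha=2-p_* .
\]
If $p_*<\infty$, it is the unique solution of $\zeta(p)=1$. If moreover the upper limit defining $\zeta(q)$ is a limit for all $q$ in some interval $(p_*,p_*+\delta_0)$, then $j(L)=L^{1-p_*+o(1)}$.
\end{theorem}

The first step of the proof is a form of the classical embedding of Besov spaces into spaces of finite $p$-variation (see \cite{FV}). The equation $\zeta(p)=1$ also appears in heuristic work on exit times of turbulent signals \cite{Abel}.

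\begin{proof}
All three sets contain $p=1$. We compare them cyclically.

Suppose that $\E|X_t|^q={\mathcal O}(t)$, and let $1\le p<q$. If a path $y$ vanishes at the points of a partition of $[0,T]$ into cells $I$, then
\[
D_p(y)_T^p\le2^{p-1}\sum_ID_1(y)_I^p .
\]
Indeed, an increment over several cells is the sum of an increment in its first cell and one in its last. Let $X^{[k]}$ be the linear interpolation of $X$ on $2^k{\mathbb Z}$, and write
\[
X=(X-X^{[0]})+\sum_{k=0}^{n-1}(X^{[k]}-X^{[k+1]})+X^{[n]} .
\]
The $k$-th term of the sum vanishes on $2^{k+1}{\mathbb Z}$. Its variation on a cell is $|\Delta'-\Delta''|$, where $\Delta'$ and $\Delta''$ are the increments of $X$ on the two halves. By Minkowski's inequality,
\[
\big\|D_p(X)_{2^n}\big\|_p\le4\cdot2^{n/p}\Big(\|D_1(X)_1\|_p+\sum_{k\ge0}2^{-k/p}\|X_{2^k}\|_p\Big).
\]
Since $\|X_{2^k}\|_p\le C2^{k/q}$, the series converges and $c_p<\infty$.

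Next, $(x-L)_+\le x^pL^{1-p}$ and (\ref{id}) give $2j(L)\le c_pL^{1-p}$.

Finally, suppose that $j(L)={\mathcal O}(L^{1-q})$, and let $1<p<q$. By (\ref{id}),
\begin{equation}
\label{onestep}
\E(|X_t|-L)_+\le2tj(L).
\end{equation}
Hence
\[
\E|X_t|^p=p(p-1)\int_0^\infty\E(|X_t|-L)_+L^{p-2}dL\le2tp(p-1)\int_0^\infty j(L)L^{p-2}dL .
\]
The integral is finite, since also $2j\le\E D_1(X)_1$. So the three numbers are equal.

The function $\zeta$ is convex on $(0,\infty)$, and $\zeta(q)/q$ is non-decreasing. Assumption \ref{speed} gives $\zeta(q)\le q$. Also $\zeta\ge0$: otherwise $X_t\to0$ in probability, and then $X_s$, which has the law of $X_{t+s}-X_t$, vanishes. So $\zeta$ is continuous. We have $\zeta(p)\le1$ for $p=1$ and for $1\le p<p_*$, and $\zeta(p)\ge1$ for $p>p_*$. Therefore $\zeta(p_*)=1$ if $p_*<\infty$. The solution is unique because $\zeta(q)/q$ is monotone.

For the last claim, take $q\in(p_*,p_*+\delta_0)$ at which $\zeta$ is differentiable. Then $\zeta(q)>1$ and $\gamma:=\zeta'(q)>0$. Let $0<\delta<\gamma$. For $0<h<q$,
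\begin{align*}
\E\big[|X_t|^q;\,|X_t|\le t^{\gamma-\delta}\big]&\le t^{h(\gamma-\delta)+\zeta(q-h)+o(1)},\\
\E\big[|X_t|^q;\,|X_t|\ge t^{\gamma+\delta}\big]&\le t^{-h(\gamma+\delta)+\zeta(q+h)+o(1)} .
\end{align*}
For small $h$, both are negligible compared with $\E|X_t|^q=t^{\zeta(q)+o(1)}$. So $\Prob(|X_t|>t^{\gamma-\delta})\ge t^{1-q(\gamma+\delta)}$ for all large $t$. Choosing $t$ with $t^{\gamma-\delta}=2L$ in (\ref{onestep}), we get
\[
2j(L)\ge L\,(2L)^{-q(\gamma+\delta)/(\gamma-\delta)}
\]
for all large $L$. Now let $\delta\downarrow0$, and then $q\downarrow p_*$.
\end{proof}

For the Ornstein--Uhlenbeck model $p_*=2$. So $c_p<\infty$ for $p<2$, which confirms the order of growth asserted in \cite{Pap} in that range. We can now say exactly what the mean square displacement tells us about conduction.

\begin{theorem}
\label{range}
Let $0<\beta<2$. Under Assumption \ref{speed}, $\alpha$ lies in the closed interval with endpoints $\beta-1$ and $2-2/\beta$. Every point of this interval is attained by a process with a stationary ergodic velocity.
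\end{theorem}

\begin{proof}
Since $\zeta(q)\ge q\beta/2$ for $q\ge2$, we have $p_*<\infty$. Since $\zeta$ is convex and $\zeta(q)\le q$, its chords have slope at most $1$. If $p_*\le2$, this gives $\beta-1\le2-p_*$, while the monotonicity of $\zeta(q)/q$ gives $1/p_*\le\beta/2$. If $p_*\ge2$, both inequalities are reversed. So $p_*$ lies between $3-\beta$ and $2/\beta$, which is the first claim.

Let $B$ be a fractional Brownian motion of index $\nu\in(0,1)$, and put $G_t=\int_0^t(B_{s+1}-B_s)ds$. Then $\|G_t\|_q\asymp t^\nu$ as $t\to\infty$. Take an independent stationary renewal process whose gaps have tail $x^{-\mu}$, with $\mu>1$, and let $z_t$ be the distance from $t$ to its nearest point. Then $\Prob(z_0>x)\asymp x^{1-\mu}$ and $\Prob(|z_t-z_0|=t)\ge ct^{1-\mu}$ for large $x$ and $t$. Thus
\[
ct^{q+1-\mu}\le\E|z_t-z_0|^q\le2\,\E\min(t,z_0)^q=t^{(q+1-\mu)_++o(1)} .
\]
Set $X=G+z-z_0$. Its velocity is ergodic, because that of $G$ is mixing. Its two parts are independent and centered, so $\zeta(q)=\max(q\nu,\,q+1-\mu)$ for $q\ge1$. Hence $p_*=\min(1/\nu,\mu)$ and $\zeta(2)=\max(2\nu,3-\mu)$. Given $p$ between $3-\beta$ and $2/\beta$, take $(\nu,\mu)=(1/p,3-\beta)$ if $\beta\ge1$, and $(\nu,\mu)=(\beta/2,p)$ if $\beta\le1$.
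\end{proof}

Almost sure information can also be used. We have $\Prob(\sup_{t\le2^n}|X_t|>2^{n\lambda})\le c_p2^{n(1-p\lambda)}$, so $\limsup\log|X_t|/\log t\le1/p_*$ almost surely. For the periodic wind-tree billiard, this upper limit, taken for the distance from the starting point, equals $2/3$ almost surely \cite{DHL}. So $\alpha\ge1/2$ in at least one of the two coordinate directions.

\subsection{Fick's law and the truncated variation estimate}

Suppose that we observe $X^\epsilon$ on $[0,T]$. In view of (\ref{BM}), we define the estimate
\[
\hat\sigma^2_L:=\frac LT\,V_L(X^\epsilon)_T .
\]
We call $X$ \emph{regular} if
\[
\lim_{K\to\infty}\limsup_{\epsilon\to0}\E\big(V_L(X^\epsilon)_1-K\big)_+=0\quad\text{for every }L>0 .
\]
By (\ref{sub}), the same then holds on every interval $[0,T]$, and sums of regular processes are regular.

\begin{theorem}
\label{criterion}
Under Assumption \ref{IP}, $\liminf_{L\to\infty}2Lj(L)\ge\sigma^2$, and the following are equivalent:
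\begin{itemize}
\item[(i)] Fick's law (\ref{fick}) holds;
\item[(ii)] $X$ is regular;
\item[(iii)] $\hat\sigma^2_L\to\sigma^2$ in $L_1$ whenever $L/\epsilon\to\infty$ and $T/L^2\to\infty$.
\end{itemize}
\end{theorem}

Note that (iii) covers the short paths considered in \cite{Pap}, since a suitable $L$ exists as soon as $T/\epsilon^2\to\infty$.

\begin{proof}
Fix $L$, and write $V^\epsilon_T=V_L(X^\epsilon)_T$ and $\bar V_T=V_L(\sigma W)_T$. By continuity, $V_T^\epsilon\Rightarrow\bar V_T$. By (\ref{jsub}), statement (i) means that $2j_{X^\epsilon}(L)\to\sigma^2/L$. Fatou's lemma, (\ref{id}) and (\ref{BM}) give
\[
\liminf_{\epsilon\to0}2Tj_{X^\epsilon}(L)\ge\E\bar V_T\ge T\sigma^2/L-L .
\]
Letting $T\to\infty$ proves the lower bound. If $X$ is regular, then $\E V^\epsilon_T\to\E\bar V_T$, and so $\limsup2Tj_{X^\epsilon}(L)\le T\sigma^2/L+L$. Thus (ii) implies (i).

Assume (i), and let $d$ be the double limit in the definition of regularity. The function $(x-K)_+$ is superadditive on $[0,\infty)$. So for integer $T$, by (\ref{sub}) and stationarity,
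\[
2Tj_{X^\epsilon}(L)\ge\E V^\epsilon_T\ge\E\min(V^\epsilon_T,K)+T\,\E(V_1^\epsilon-K)_+ .
\]
Let $\epsilon\to0$ and then $K\to\infty$. We get $T\sigma^2/L\ge T\sigma^2/L-L+Td$. As $T$ is arbitrary, $d=0$, which is (ii).

By scaling, $\hat\sigma^2_L=S^{-1}V_1(X^\eta)_S$, where $\eta=\epsilon/L\to0$ and $S=T/L^2\to\infty$. Its mean is within $1/S$ of $2j_{X^\eta}(1)$, so (iii) implies (i). Finally, assume (ii). Fix $A$, let $m=\lfloor S/A\rfloor$, and let $\xi_i$ be the value of $V_1(X^\eta)$ on $[(i-1)A,iA]$. By (\ref{sub}),
\[
\Big|V_1(X^\eta)_S-\sum_{i=1}^m\xi_i\Big|\le\xi_{m+1}+m .
\]
The $\xi_i$ have the same law, are asymptotically uniformly integrable, and converge in law to $V_1(\sigma W)_A$. Therefore
\[
\limsup\E|\hat\sigma_L^2-\sigma^2|\le\E\big|A^{-1}V_1(\sigma W)_A-\sigma^2\big|+A^{-1}.
\]
This tends to zero as $A\to\infty$, by (\ref{BM}).
\end{proof}

\subsection{The moment threshold}

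Let $g:[0,\infty)\to[1,\infty)$ be continuous, non-decreasing and concave, and let $\Theta(x)=x^2g(x)$. Note that $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. We consider the condition
\begin{equation}
\label{moment}
C_0:=\sup_{t>0}\E\,\Theta\big(|X_t|/\sqrt t\big)<\infty .
\end{equation}

\begin{theorem}
\label{threshold}
\begin{itemize}
\item[(a)] If $\int_1^\infty\Theta(x)^{-1/2}dx<\infty$, then Assumption \ref{IP} and (\ref{moment}) imply Fick's law.
\item[(b)] If the integral diverges, there is a system (\ref{system}) with $C^\infty$ coefficients and a uniquely ergodic fast variable on ${\mathbb T}^3$ for which Assumption \ref{IP} holds with $\sigma>0$, and (\ref{GK}) and (\ref{moment}) hold, but $\limsup_{L\to\infty}Lj(L)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
We show that $X$ is regular. The process $x=X^\epsilon$ satisfies (\ref{moment}) with the same $C_0$. Let $x^k$ be its linear interpolation on $2^{-k}{\mathbb Z}\cap[0,1]$. Set $a_k=g(2^{k/4})^{-1/2}$. The hypothesis says that $\sum a_k<\infty$. Since $g(2^{k/4})\le2^{k/4}g(1)$, we also have $2^{k/2}a_k\ge2^{k/4}$ for large $k$.

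The path $x^k-x^{k-1}$ is a row of tents. The height of each is at most the larger, in absolute value, of the two increments of $x$ below it. The path clipped at $\pm a_k$ has oscillation at most $2a_k$. Bounding the remainder by its total variation, we get, for large $k$,
\[
\E V_{2a_k}(x^k-x^{k-1})_1\le2^{k+1}\E\big(|x_{2^{-k}}|-a_k\big)_+\le\frac{2C_0}{a_k\,g(2^{k/2}a_k)}\le2C_0a_k .
\]
In the second step we used that $y\le t\,\Theta(y/\sqrt t)/(a\,g(a/\sqrt t))$ for $y>a$. If $n$ is so large that $2\sum_{k>n}a_k\le L$, then (\ref{sub}) and right-continuity give
\[
V_L(x)_1\le D_1(x^n)_1+\sum_{k>n}V_{2a_k}(x^k-x^{k-1})_1 .
\]
For fixed $n$, the first term is bounded in $L_2$ uniformly in $\epsilon$. The mean of the sum is at most $2C_0\sum_{k>n}a_k$, which is arbitrarily small. So $X$ is regular, and Theorem \ref{criterion} applies.
\end{proof}

For (b) we use narrow spikes whose height is spread over many time scales. Randomly shifted spikes are a classical source of counterexamples to sample continuity (see \cite{HK}). Here we also group them in rare long trains, so that they carry a current but disappear in the weak limit. We will use that, if $z=\sum s_i$ is a sum of non-negative continuous functions with non-overlapping supports, then
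\begin{equation}
\label{spikes}
|z(u+t)-z(u)|\le\max_i|s_i(u+t)-s_i(u)| .
\end{equation}

\begin{lemma}
\label{train}
Suppose that $\int_1^\infty\Theta^{-1/2}=\infty$, and let $0<\eta<1$. There are $\ell>0$ and a smooth periodic function $z$ such that $Z_t=z(U+t)-z(U)$, with $U$ uniform on a period, satisfies for all $t>0$
\[
\E\,\Theta\Big(\frac{|Z_t|}{\eta\sqrt t}\Big)\le\eta,\qquad
\Prob\Big(\sup_{0\le u\le t}|Z_u|>\eta\sqrt t\Big)\le\eta,\qquad
\ell\,j_Z(\ell)\ge\frac1\eta .
\]
These properties are preserved when $(Z_t,\ell)$ is replaced by $(\lambda Z_{t/\lambda^2},\lambda\ell)$.
\end{lemma}

\begin{proof}
Let $b_i=g(2^i)^{-1/2}\le1$. This sequence is non-increasing, $\sum b_i=\infty$, and $b_i\le2^{(k-i)/2}b_k$ for $i\le k$. Take a smooth $\psi$ supported in $[-\frac12,\frac12]$ with $0\le\psi\le\psi(0)=1$. Set
\[
s(u)=\sum_{i=0}^Jb_i\psi(4^iu),\qquad H=s(0)=\sum_{i=0}^Jb_i,\qquad\Delta(u)=|s(u+t)-s(u)| .
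\]
We claim that
\begin{equation}
\label{onespike}
\int_\R\Theta\big(\Delta(u)/\sqrt t\big)du\le C_1,
\end{equation}
with $C_1$ independent of $J$ and $t$. Let $4^{-k-1}<t\le4^{-k}$ with $k\ge0$. For $r=2,3$,
\[
\|\Delta\|_{L_r(\R)}\le C\sum_{i\ge0}b_i4^{-i/r}\min(1,4^{i-k})\le Cb_k4^{-k/r},
\]
because the terms decay geometrically on both sides of $i=k$. Moreover,
\[
\Theta(\Delta/\sqrt t)\le t^{-1}(\Delta^2+\Delta^3)\,g(t^{-1/2}),
\]
and $g(t^{-1/2})\le2b_k^{-2}$. This proves (\ref{onespike}) for $t\le1$. For $t>1$, use the last display and $\|\Delta\|_{L_r}\le2\|s\|_{L_r}\le C$.

Now choose $0<\rho\le\min(\eta/2,\eta^4/C_1)$, then $J$ with $\rho H^2\ge4/\eta$, and then an integer $m\ge H^2/\eta^2$. Let $z$ have period $m/\rho$. In each period it consists of $m$ adjacent unit translates of $s$, and it is zero elsewhere. The spikes have density $\rho$.

By (\ref{spikes}) and (\ref{onespike}), the expectation in the lemma is at most $\eta^{-3}\rho C_1\le\eta$. The probability is zero if $t\ge m$, since $|Z|\le H$. If $t<m$, it is at most the probability that $[U,U+t]$ meets a train, which is at most $2\rho$. Each spike contributes at least $H$ to $V_{H/2}$, so $2j_Z(H/2)\ge\rho H$, and we take $\ell=H/2$. The last statement follows by scaling and (\ref{jsub}).
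\end{proof}

\begin{proof}[Proof of (b)]
Let $z_k$ and $\ell_k$, $k\ge1$, be given by the lemma with $\eta=2^{-k}$, rescaled so that $z_k$ has period $1$. We will choose integers $2=q_1<q_2<\dots$, each dividing the next. Set
\[
\theta=\sum_{i\ge1}\frac1{q_i},\qquad r_k=\sum_{i\le k}\frac{q_k}{q_i}\in{\mathbb Z},\qquad
\omega_k=q_k\theta-r_k\in\Big[\frac{q_k}{q_{k+1}},\frac{2q_k}{q_{k+1}}\Big].
\]
On ${\mathbb T}^3=\R^3/{\mathbb Z}^3$, let $dY=(dt,\theta\,dt,dW)$ with $Y_0$ uniform, and let
\[
f(y)=\cos(2\pi y_3)+\sum_{k\ge1}f_k(y),\qquad f_k(y)=\sqrt{\omega_k}\;z_k'(q_ky_2-r_ky_1).
\]
Then $X=A+\sum_kZ^k$, where $A_t=\int_0^t\cos(2\pi Y^3_s)ds$ and
\[
Z^k_t=\omega_k^{-1/2}\big(z_k(U_k+\omega_kt)-z_k(U_k)\big)
\]
with $U_k$ uniform. So $Z^k$ is bounded and has the three properties of the lemma, with $\ell=L_k:=\ell_k\omega_k^{-1/2}$.

Once $q_1,\dots,q_k$ are chosen, $\omega_1,\dots,\omega_{k-1}$ are known up to a factor $2$. We take $q_{k+1}$ so large that, whatever the later choices, $\omega_k\le2^{-k}$ and
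\[
\|f_k\|_{C^k}\le2^{-k},\qquad
\|f_k\|_\infty\le2^{-k}/L_i\ \ (i<k),\qquad
L_k\ge k+4\sum_{i<k}{\rm osc}(Z^i).
\]
Then $f$ is smooth and centered. Since $0<\omega_k\to0$, the number $\theta$ is irrational. Taking Fourier coefficients shows that Lebesgue measure is the only invariant law of $Y$.

By It\^o's formula, $A$ differs from $-\pi^{-1}\int\sin(2\pi Y^3)dW$ by a bounded process, and $|A_t|\le t$. So $A$ satisfies Assumption \ref{IP} and (\ref{GK}) with $\sigma^2=1/(2\pi^2)$, and $\E|A_t|^3\le Ct^{3/2}$ for all $t>0$. Hence it satisfies (\ref{moment}), and also Fick's law, by (a) with $g(x)=1+x$.

Let $Z=\sum Z^k$. Since $|Z_t|\le\sup_k2^k|Z^k_t|$, we have $\E\,\Theta(|Z_t|/\sqrt t)\le\sum2^{-k}$. So $X$ satisfies (\ref{moment}). The sum $\sum_{k\le n}Z^k$ is bounded. The remainder has $L_2$-norm at most $2^{-n}\sqrt t$ at time $t$, and its absolute value exceeds $2^{-n}\sqrt t$ somewhere on $[0,t]$ with probability at most $2^{-n}$. As $n$ is arbitrary, $X$ inherits Assumption \ref{IP} and (\ref{GK}) from $A$.

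Finally, apply (\ref{jsub}) to $Z^k=X-A-\sum_{i<k}Z^i-\sum_{i>k}Z^i$, giving each term the width $L_k/4$. The third term carries no current at this width, and the fourth has speed at most $1/L_k$. Thus
\[
2^k\le L_k\,j_{Z^k}(L_k)\le L_k\,j_X(L_k/4)+L_k\,j_A(L_k/4)+1 .
\]
The term involving $A$ is bounded, so $L_k\,j_X(L_k/4)\to\infty$.
\end{proof}

It is also possible for the current to have exactly the form of Fick's law, with the wrong coefficient.

\begin{theorem}
\label{two}
For any $\sigma'>\sigma>0$ there is a process with a bounded, stationary, ergodic velocity that satisfies Assumption \ref{IP} and the Green--Kubo formula (\ref{GK}), and for which $2Lj(L)\to\sigma'^2$.
\end{theorem}

\begin{proof}
For $H\ge100$, define a $1$-Lipschitz spike on $[-H^{3/2},H^{3/2}]$ by
\[
s_H(u)=H\min\Big(1,\frac{2\log_+(H^{3/2}/|u|)}{\log H}\Big).
\]
Since $\int\log^2|1+t/u|\,du=Ct$ and $\int\log_+^2(P/|u|)\,du=4P$, we have
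\[
\int|s_H(u+t)-s_H(u)|^2du\le\frac{CH^2}{\log^2H}\min(t,H^{3/2}).
\]
A train consists of $\lceil H\rceil$ adjacent copies of $s_H$. We concatenate independent trains, where $H$ has density proportional to $H^{-3}/\lceil H\rceil$. The mean duration is finite, so there is a stationary ergodic version $z$. Its spikes occur at rate $cH^{-3}dH$ for some $c>0$.

Let $Z=\lambda(z-z_0)$, where $\lambda^2c=\sigma'^2-\sigma^2$. Counting color changes gives, for large $L$,
\[
2j_Z(L)=2c\int(\lambda H-L)_+H^{-3}dH=(\sigma'^2-\sigma^2)/L .
\]
By (\ref{spikes}) and dominated convergence,
\[
\frac{\E Z_t^2}t\le C\int_{100}^\infty\min\Big(1,\frac{H^{3/2}}t\Big)\frac{dH}{H\log^2H}\to0 .
\]
The probability that $[0,t]$ meets a train with $H>\delta\sqrt t$ is at most $C\int_{\delta\sqrt t}^\infty(t+H^{5/2})H^{-4}dH$, which tends to zero.

Let $A$ be an independent copy of the process in the previous proof, multiplied by a constant so that its limit is $\sigma W$. Its velocity is mixing. So $X=A+Z$ has a bounded ergodic velocity, and it satisfies Assumption \ref{IP} and (\ref{GK}).

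Fix $T$ and $\delta<1/2$. Let $G$ be the event that $Z^\epsilon$ oscillates by at most $\delta$ on $[0,T]$, so that $\Prob(G)\to1$. On $G$, we have $V_{1\pm\delta}(Z^\epsilon)=0$ and
\[
V_{1+\delta}(A^\epsilon)\le V_1(X^\epsilon)\le V_{1-\delta}(A^\epsilon).
\]
Off $G$, we use
\[
V_{1+\delta}(Z^\epsilon)-V_\delta(A^\epsilon)\le V_1(X^\epsilon)\le V_{1-\delta}(Z^\epsilon)+V_\delta(A^\epsilon).
\]
By independence, $\E[V_\delta(A^\epsilon)_T;G^c]\to0$. So, up to $o(1)$, $\E V_1(X^\epsilon)_T$ lies between the two numbers $\E V_{1\pm\delta}(A^\epsilon)_T+\E V_{1\pm\delta}(Z^\epsilon)_T$. By (\ref{id}), these are within $3+o(1)$ of $T\sigma'^2/(1\pm\delta)$. Letting $\epsilon\to0$, then $T\to\infty$ and $\delta\to0$, we get $2j_{X^\epsilon}(1)\to\sigma'^2$.
\end{proof}

\subsection{Markov fast variables}

No extra moment is needed in the usual setting of martingale approximation \cite{KV,KLO}. Let $Y$ be a stationary Markov process with law $\pi$ and generator ${\mathcal L}$ on $L_2(\pi)$. Suppose that ${\mathcal S}=({\mathcal L}+{\mathcal L}^*)/2$ is essentially self-adjoint on a subspace $\mathcal C$ of the domains of ${\mathcal L}$ and ${\mathcal L}^*$.

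\begin{theorem}
\label{markov}
Let $X_t=M^0_t+\int_0^tf(Y_s)ds$, where $M^0$ is a square-integrable martingale with stationary increments, $f\in L_2(\pi)$ and $\int_0^\infty\langle f,e^{t\mathcal S}f\rangle dt<\infty$. Then $X$ is regular. Hence Assumption \ref{IP} implies Fick's law.
\end{theorem}

This covers, for example, the tagged particle in symmetric and mean-zero finite-range exclusion processes \cite{KLO}. We use the forward--backward decomposition, which Lyons and Zheng \cite{LZ} introduced to bound crossing numbers. We also need a pathwise form of the upcrossing inequality.

\begin{lemma}
\label{mart}
Let $M$ be a c\`adl\`ag square-integrable martingale with $M_0=0$. For every $L>0$ there is a function $R_L$ of its path such that
\[
LV_L(M)_T\le[M]_T+R_L,\qquad\E R_L=0,\qquad\E R_L^2\le L^2\,\E M_T^2 .
\]
\end{lemma}

\begin{proof}
First sample $M$ on a dyadic partition, with increments $d_k$. Let $w_0=0$, let $w_k$ be the projection of $w_{k-1}+d_k$ onto $[-L/2,L/2]$, and let $e_k=w_{k-1}+d_k-w_k$. The sampled path is $w_k+\sum_{i\le k}e_i$, so its truncated variation is at most $\sum|e_k|$. Since $(w_{k-1}+d_k)^2=w_k^2+L|e_k|+e_k^2$, we have
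\[
L\sum|e_k|\le\sum d_k^2+2\sum w_{k-1}d_k .
\]
The last term has mean zero and variance at most $L^2\E M_T^2$. As the partition is refined, the truncated variation increases to $V_L(M)_T$, and $\sum d_k^2\to[M]_T$ in $L_1$. Take for $R_L$ a weak limit point in $L_2$ of the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
If a square-integrable martingale $M$ has stationary increments, so does $[M]$. The averages $t^{-1}[M]_t$, $t\ge1$, are then uniformly integrable. By the lemma, $M$ is regular.

By the spectral theorem, $u_n=(n^{-1}-{\mathcal S})^{-1}f$ satisfies $-{\mathcal S}u_n\to f$ in $L_2$ and is Cauchy for the form $\langle u,-{\mathcal S}u\rangle$. Approximating in the graph norm, we may keep both properties and take $u_n\in\mathcal C$. For $u\in\mathcal C$, set
\[
M_t=u(Y_t)-u(Y_0)-\int_0^t{\mathcal L}u(Y_s)ds,\qquad
\hat M_t=u(Y_{T-t})-u(Y_T)-\int_{T-t}^T{\mathcal L}^*u(Y_s)ds .
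\]
These are martingales with stationary increments and variance $2t\langle u,-{\mathcal S}u\rangle$, and their laws do not depend on $T$. They satisfy $M_t+\hat M_T-\hat M_{T-t}=-2\int_0^t{\mathcal S}u(Y_s)ds$. Passing to the limit along $u_n$, we obtain two such martingales with
\begin{equation}
\label{fb}
2\int_0^tf(Y_s)ds=M_t+\hat M_T-\hat M_{T-t}
\end{equation}
almost surely, at all dyadic points $t$ of $[0,T]$. The functional $V_L$ is invariant under time reversal, so (\ref{sub}) shows that $X$ is regular.
\end{proof}

\subsection{Estimating $\sigma$ without knowing $\epsilon$}

The estimate $\hat\sigma_L^2$ still requires a choice of $L$. For a reversible fast variable, we can simply maximize over $L$. Suppose that, as in equation-free computation, we have $n$ independent copies $X^{\epsilon,i}$ on a short interval $[0,T]$. Let $\mathcal I$ range over the non-empty finite families of non-overlapping intervals taken from these paths, and let $\Delta_I$ be the increment over $I$. We define
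\[
\tilde\sigma^2:=\frac1{4nT}\sup_{\mathcal I}\frac1{|\mathcal I|}\Big(\sum_{I\in\mathcal I}|\Delta_I|\Big)^2
=\sup_{L>0}\frac L{nT}\sum_{i=1}^nV_L(X^{\epsilon,i})_T .
\]
The equality follows by maximizing $L(\sum|\Delta_I|-L|\mathcal I|)$ over $L$. Up to the factor $4$, this is the total $2$-variation estimate with the $\ell^2$-norm of the increments replaced by the weak $\ell^2$-norm.

\begin{theorem}
Let (\ref{system}) be the Ornstein--Uhlenbeck model, or let $Y$ be a reversible elliptic diffusion with smooth coefficients on a torus, with $f$ smooth and centered. If $n\to\infty$ and $T/\epsilon^2\to\infty$, then $\tilde\sigma^2\to\sigma^2$ in probability.
\end{theorem}

\begin{proof}
By scaling we may take $T=1$ and $\epsilon\to0$. Assumption \ref{IP} is classical in both cases. Choosing $L=\sqrt\epsilon$ and applying Theorems \ref{markov} and \ref{criterion}, we get $\tilde\sigma^2\ge\sigma^2-o(1)$ in probability.

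The equation $-{\mathcal L}u=f$ has a solution with bounded gradient. By reversibility, (\ref{fb}) holds with the two martingales of this $u$. After rescaling, both are continuous, with $\E[M]_1=\sigma^2$ and $[M]_1\le C$ uniformly in $\epsilon$. By (\ref{sub}), $2V_L(X^\epsilon)\le V_L(M)+V_L(\hat M)$. So it is enough to bound $\sup_LL\overline{V_L(M)}$, where the bar denotes the average over the $n$ paths.

Fix $A,\delta>0$, and let $L_k=A(1+\delta)^{-k}$ for $k\ge0$. By Lemma \ref{mart} and monotonicity,
\[
\sup_{L\le A}L\overline{V_L(M)}\le(1+\delta)\Big(\overline{[M]_1}+\sup_k\overline{R_{L_k}}\Big).
\]
Here $\overline{[M]_1}\to\sigma^2$ in $L_2$, and $\E\sup_k(\overline{R_{L_k}})^2\le\sigma^2n^{-1}\sum_kL_k^2\to0$. For $L>A$, we have $LV_L(M)\le D_4(M)^4/A^2$. Since $M$ is a time change of a Brownian motion run for time at most $C$, the mean of $D_4(M)_1^4$ is bounded uniformly in $\epsilon$. We conclude by Markov's inequality, letting $A\to\infty$ and $\delta\to0$.
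\end{proof}

\end{document}
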